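\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Spectral Thompson Sampling with One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

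\begin{document}
\maketitle

\begin{abstract}
\textit{Thompson Sampling} (TS) is easy to run, but its frequentist analysis
usually has many parts. For payoffs that are smooth on a graph with $N$ nodes,
Koc\'ak, Valko, Munos, and Agrawal proved that SpectralTS has regret of order
$d\sqrt{T\ln N}$ with high probability, up to logarithmic factors, where $d$ is
the \textit{effective dimension} and $T$ is the horizon. We give a short,
self-contained proof of their theorem for the same algorithm, with a smaller
bound. It has two steps. First, we bound the regret of one round by comparing
both the best arm and the played arm with the largest estimated payoff. Second,
a single supermartingale controls the estimation error and the cumulative regret
together. The proof needs no saturated arms, no tail event for the samples,
no Azuma or Freedman inequality, and no union bound over failure events.
\end{abstract}

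\section{Introduction}

Thompson Sampling \citep{thompson1933} draws a plausible model of the payoffs
and plays the arm that is best in that model. Its analysis is harder than that
of optimistic algorithms, because the draw may underestimate the best arm. The
resulting loss must then be charged to the uncertainty of the arms that are
actually played.

For linear payoffs, \citet{agrawal2013} did this by separating
\textit{saturated} from \textit{unsaturated} arms. \citet{abeille2017} removed
that distinction. They confine the samples to an ellipsoid and compare each one
with an independent copy conditioned to be optimistic. \citet{janz2024} turned
this argument into a general theorem for randomized exploration. More recently,
\citet{perneczky2026}, building on \citet{abeille2025}, bounded the loss of a
round through the Gaussian Poincar\'e inequality and Cantelli's inequality.
These works cover settings broader than ours. Even for finitely many arms with
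linear payoffs, however, each needs a confidence event for the estimate, a tail
event for the samples, at least one further martingale inequality, and the
elliptical potential lemma.

\textit{Spectral bandits} were introduced by \citet{valko2014} for payoffs that
vary slowly along the edges of a graph. There the ambient dimension equals the
number of arms, and a useful bound must depend on a smaller \textit{effective
dimension}. \citet{kocak2014} proposed SpectralTS and proved such a bound.
Their proof takes eleven lemmas and follows the saturation technique, as does
the journal version \citep{kocak2020}.

Our contribution is a simpler proof of their theorem
(Table~\ref{tab:comparison}). It rests on two observations.
\begin{enumerate}
\item The largest estimated payoff is fixed once the past is known. By Markov's
inequality the best payoff is not far above it, and by Jensen's inequality the
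payoff of the played arm is, on average, not far below it.
\item The cumulative regret can be added to the exponent of the supermartingale
that underlies the usual confidence ellipsoid. While the resulting process is
small, the estimate is accurate, and while the estimate is accurate, the process
is a supermartingale. Stopping it once proves the theorem.
\end{enumerate}

To our knowledge this argument is new, but several of its ingredients are not.
Dividing by the probability of an optimistic sample is the idea of
\citet{agrawal2013} and \citet{abeille2017}. The closest one-round estimate
that we know is that of \citet{perneczky2026}, which also involves the second
moment of the width of the played arm. Such estimates bound an \textit{information ratio}
\citep{russo2016}, and \citet{kirschner2018} derive high-probability regret
bounds from frequentist information ratios by martingale concentration. The
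Gaussian mixture supermartingale comes from \citet{delapena2004} and
\citet{abbasi2011}, the stopping argument from \citet{ville1939}, and the
determinant bound from \citet{valko2014}. We prove everything that we use from
these works.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.26\textwidth}|p{0.26\textwidth}|p{0.37\textwidth}|}
\hline
 & \textit{One round} & \textit{All rounds}\\ \hline
\citet{kocak2014} & saturated arms,\newline tail event for the sample
 & confidence event, Azuma,\newline elliptical potential\\ \hline
\citet{abeille2017} & conditioned second sample,\newline tail event for the sample
 & confidence event, Azuma,\newline elliptical potential\\ \hline
\citet{perneczky2026} & Poincar\'e, Cantelli,\newline tail event for the sample
 & confidence event, Azuma, Freedman,\newline elliptical potential\\ \hline
\textbf{This paper} & Markov, Jensen & one stopped supermartingale\\ \hline
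\end{tabular}
\caption{Ingredients of high-probability analyses of TS. All four also use a
constant probability of optimism and a bound on a determinant.}
\label{tab:comparison}
\end{table}

\section{Setting}

The arms are the $N$ nodes of an undirected graph with nonnegative edge weights.
Write its Laplacian as $\cL=\bQ\bLambda_\cL\bQ\tr$, with $\bQ$ orthogonal and
$\bLambda_\cL$ diagonal. The feature vector $\bb_i$ of arm $i$ is the $i$-th row
of $\bQ$, so $\|\bb_i\|_2=1$. For a regularization parameter $\lambda>0$, let
$\bLambda=\bLambda_\cL+\lambda\bI_N$, with diagonal entries
$\lambda=\lambda_1\le\dots\le\lambda_N$. For a positive definite matrix $\bA$ we
write $\|\bx\|_{\bA}=\sqrt{\bx\tr\bA\bx}$, and $|\bA|$ for its determinant.

In round $t=1,\dots,T$ the learner picks an arm $a(t)$ and observes
\[
r(t)=\bb_{a(t)}\tr\bmu+\varepsilon_t ,
\]
where $\bmu$ is fixed and unknown. Let $\cF_{t-1}$ be generated by the arms and
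rewards before round $t$, and let $\E_t=\E[\,\cdot\mid\cF_{t-1}]$. The noise is
$R$-sub-Gaussian given the past and the chosen arm:\footnote{\citet{kocak2014}
do not display $a(t)$ in this condition, but the self-normalized inequality
that they invoke requires it.}
\[
\E[e^{y\varepsilon_t}\mid\cF_{t-1},a(t)]\le e^{y^2R^2/2}
\qquad\text{for all }y\in\R .
\]
With $a^*$ an arm of largest mean payoff, the gaps and the cumulative regret are
\[
\Delta_i=\bb_{a^*}\tr\bmu-\bb_i\tr\bmu\ge0,
\qquad
\cR(t)=\sum_{s=1}^{t}\Delta_{a(s)} .
\]

\section{Algorithm}

Both the algorithm and its guarantee depend on the following quantity of
\citet{valko2014}.

\begin{definition}
The \textbf{effective dimension} is the largest $d\in\{1,\dots,N\}$ for which
$(d-1)\lambda_d\le T/\ln(1+T/\lambda)$.
\end{definition}

SpectralTS \citep{kocak2014} receives a confidence level $\delta\in(0,1)$ and a
bound $C$ on $\|\bmu\|_{\bLambda}$. It sets
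\[
v=R\sqrt{6d\ln\frac{\lambda+T}{\delta\lambda}}+C,\qquad
\bB_t=\bLambda+\sum_{s<t}\bb_{a(s)}\bb_{a(s)}\tr,\qquad
\hat\bmu(t)=\bB_t^{-1}\sum_{s<t}r(s)\,\bb_{a(s)} .
\]
In round $t$ it draws a fresh sample and plays an arm that is best for it:
\[
\tilde\bmu(t)\sim\cN\big(\hat\bmu(t),v^2\bB_t^{-1}\big),
\qquad
a(t)\in\argmax_i\ \bb_i\tr\tilde\bmu(t).
\]

\begin{theorem}\label{thm:main}
Suppose that $\|\bmu\|_{\bLambda}\le C$, and let
\[
K=1+\frac1\lambda,\qquad L=d\ln\Big(1+\frac T\lambda\Big)+\ln\frac1\delta .
\]
With probability at least $1-\delta$, SpectralTS satisfies
\begin{equation}\label{eq:new}
\cR(T)\le 90\,v\sqrt{KTL\ln N},
\end{equation}
and consequently
\begin{equation}\label{eq:old}
\cR(T)\le\frac{11g}{p}\sqrt{\frac{4+4\lambda}{\lambda}\,dT\ln\frac{\lambda+T}{\lambda}}
+\frac1T
+\frac gp\Big(\frac{11}{\sqrt\lambda}+2\Big)\sqrt{2T\ln\frac2\delta},
\end{equation}
where $p=1/(4e\sqrt\pi)$ and
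$g=v\sqrt{4\ln(TN)}+R\sqrt{2d\ln\big((\lambda+T)T^2/(\delta\lambda)\big)}+C$.
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:old} is Theorem~1 of \citet{kocak2014}, with its constants.
Inequality~\eqref{eq:new} has smaller constants and $\ln N$ in place of
$\ln(TN)$. Both hold for every $\lambda>0$, $\delta\in(0,1)$, and $T\ge1$, and
the original hypothesis $|\bb_i\tr\bmu|\le1$ is not needed.
\end{remark}

\section{Analysis}

We assume $N\ge2$ and $v>0$, since otherwise the regret is zero. Throughout,
\[
\sigma_t=\|\bb_{a(t)}\|_{\bB_t^{-1}},\qquad
D_t=\frac{|\bB_t|}{|\bLambda|},\qquad
\bxi_t=\sum_{s<t}\frac{\varepsilon_s}{R}\,\bb_{a(s)},\qquad
\kappa=21v\sqrt{\ln N},
\]
where $\varepsilon_s/R$ is read as $0$ if $R=0$. The formula for the determinant
of a rank-one update and the bound $\bB_t\succeq\lambda\bI_N$ give
\begin{equation}\label{eq:update}
D_{t+1}/D_t=1+\sigma_t^2\le K .
\end{equation}

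\paragraph{Preliminaries}
We begin with two known facts that hold for any way of choosing the arms. The
first is due to \citet{valko2014}. The second is the method of mixtures, as used
by \citet{abbasi2011}.

\begin{lemma}\label{lem:det}
For all $t\le T+1$, we have $\ln D_t\le 2d\ln(1+T/\lambda)$.
\end{lemma}

\begin{proof}
The diagonal entries of $\bB_t$ are $\lambda_k+x_k$, where $x_k\ge0$ and
$\sum_k x_k=t-1\le T$. The determinant of a positive definite matrix is at most
the product of its diagonal entries (Hadamard's inequality), so
$\ln D_t\le\sum_k\ln(1+x_k/\lambda_k)$. Each of the first $d$ terms is at most
$\ln(1+T/\lambda)$. If $d<N$, the others sum to at most $T/\lambda_{d+1}$, which
is less than $d\ln(1+T/\lambda)$ by the maximality of $d$.
\end{proof}

\begin{lemma}\label{lem:mixture}
The process $M_t=D_t^{-1/2}\exp\big(\frac12\|\bxi_t\|_{\bB_t^{-1}}^2\big)$
satisfies $\E[M_{t+1}\mid\cF_{t-1},a(t)]\le M_t$.
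\end{lemma}

\begin{proof}
Completing the square shows that
\[
M_t=\sqrt{\frac{|\bLambda|}{(2\pi)^N}}
\int_{\R^N}\exp\Big(\bx\tr\bxi_t-\tfrac12\|\bx\|_{\bB_t}^2\Big)\,\mathrm d\bx .
\]
Round $t$ multiplies the integrand by $\exp(y\varepsilon_t/R-y^2/2)$, where
$y=\bx\tr\bb_{a(t)}$. Given $\cF_{t-1}$ and $a(t)$, this factor has mean at most
one, and Tonelli's theorem gives the claim.
\end{proof}

\paragraph{Cumulative regret analysis}
The next lemma is the only place where the sampling rule is used. In view
of~\eqref{eq:update}, it says that a round can have large expected regret only
if it is also expected to increase the determinant. We then put the regret in
the numerator of a potential and the determinant in its denominator, so that
the two effects offset each other in every round.

\begin{lemma}\label{lem:round}
If $\|\hat\bmu(t)-\bmu\|_{\bB_t}\le v$, then
$\E_t[\Delta_{a(t)}]\le\kappa\sqrt{\E_t[\sigma_t^2]}$.
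\end{lemma}

\begin{proof}
Condition on $\cF_{t-1}$ and write $a=a(t)$. Let $f_i,\hat f_i,\tilde f_i$ be the
inner products of $\bb_i$ with $\bmu,\hat\bmu(t),\tilde\bmu(t)$, and let
$s_i=v\|\bb_i\|_{\bB_t^{-1}}$. Then $|f_i-\hat f_i|\le s_i$ by Cauchy--Schwarz,
and $\tilde f_i=\hat f_i+s_iZ_i$, where the $Z_i$ are standard normal and
possibly dependent. Put $H=\max_i|Z_i|$. We compare both $f_{a^*}$ and $f_a$ with
the constant $m=\max_i\hat f_i$.

The event $Z_{a^*}\ge1$ has probability $0.158\ldots>1/7$, and on it
\[
f_{a^*}\le\tilde f_{a^*}\le\tilde f_a\le m+s_aH .
\]
Markov's inequality for the nonnegative variable $s_aH$ therefore gives
\begin{equation}\label{eq:above}
f_{a^*}-m\le7\,\E_t[s_aH].
\end{equation}
Since $\tilde f_a=\max_i\tilde f_i$, we also have
\begin{equation}\label{eq:below}
m=\max_i\E_t[\tilde f_i]\le\E_t[\tilde f_a]\le\E_t[f_a+s_a+s_aH].
\end{equation}
Add \eqref{eq:above} and \eqref{eq:below}, and use $s_a=v\sigma_t$ and
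Cauchy--Schwarz:
\[
\E_t[\Delta_a]\le v\,\E_t[\sigma_t(1+8H)]
\le v\Big(1+8\sqrt{\E_t[H^2]}\Big)\sqrt{\E_t[\sigma_t^2]} .
\]
By Jensen's inequality,
$e^{\E_t[H^2]/4}\le\sum_i\E_t[e^{Z_i^2/4}]=\sqrt2\,N\le N^{3/2}$. Thus
$\E_t[H^2]\le6\ln N$, and $1+8\sqrt{6\ln N}\le21\sqrt{\ln N}$ for $N\ge2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $|\bb_i\tr\bmu|\le\|\bb_i\|_{\bLambda^{-1}}\|\bmu\|_{\bLambda}\le
C/\sqrt\lambda$, every gap is at most $2v\sqrt K$. This already
gives~\eqref{eq:new} if $L>T$, so assume $L\le T$. Let
$\theta=\kappa^{-1}\sqrt{L/(2KT)}$, and note that
$\theta\Delta_i\le\sqrt2\,v/\kappa\le1$. For $1\le t\le T+1$ define the
$\cF_{t-1}$-measurable potential
\[
\Phi_t=\frac1{D_t}\exp\Big(\tfrac12\|\bxi_t\|_{\bB_t^{-1}}^2
+\theta\,\cR(t-1)-(t-1)\frac LT\Big),
\qquad\text{so that }\Phi_1=1 .
\]

\smallskip\noindent
\textbf{While $\Phi_t\le1/\delta$, the regret and the estimation error are small.}
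Taking logarithms and using Lemma~\ref{lem:det},
\begin{equation}\label{eq:small}
\tfrac12\|\bxi_t\|_{\bB_t^{-1}}^2+\theta\,\cR(t-1)
\le\ln\frac1\delta+\ln D_t+L\le3L .
\end{equation}
Both terms on the left are nonnegative. As
$\hat\bmu(t)-\bmu=\bB_t^{-1}(R\bxi_t-\bLambda\bmu)$ and $\bB_t\succeq\bLambda$,
\[
\|\hat\bmu(t)-\bmu\|_{\bB_t}
\le R\|\bxi_t\|_{\bB_t^{-1}}+\|\bmu\|_{\bLambda}
\le R\sqrt{6L}+C\le v,
\]
which is the hypothesis of Lemma~\ref{lem:round}.

\smallskip\noindent
\textbf{While $\Phi_t\le1/\delta$, the potential does not increase in expectation.}
For $t\le T$, by~\eqref{eq:update},
\[
\frac{\Phi_{t+1}}{\Phi_t}=\frac{M_{t+1}}{M_t}\,G_t\,e^{-L/T},
\qquad\text{where }
G_t=\frac{e^{\theta\Delta_{a(t)}}}{\sqrt{1+\sigma_t^2}} .
\]
We have $e^x\le1+2x$ for $0\le x\le1$, and
$(1+x)^{-1/2}=\big(1-\frac{x}{1+x}\big)^{1/2}\le1-\frac{x}{2(1+x)}$ for $x\ge0$.
Hence $G_t\le1+2\theta\Delta_{a(t)}-\sigma_t^2/(2K)$. With
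$u=\sqrt{\E_t[\sigma_t^2]}$, Lemma~\ref{lem:round} and maximization over $u$ give
\[
\E_t[G_t]\le1+2\theta\kappa u-\frac{u^2}{2K}
\le1+2K\theta^2\kappa^2=1+\frac LT\le e^{L/T}.
\]
The factor $G_t$ is determined by $\cF_{t-1}$ and $a(t)$. Averaging first over
the noise with Lemma~\ref{lem:mixture}, and then over $a(t)$, we get
$\E_t[\Phi_{t+1}]\le\Phi_t$.

\smallskip\noindent
\textbf{Stopping.}
Let $\tau$ be the first $t\le T$ with $\Phi_t>1/\delta$, and let $\tau=T+1$ if
there is none. We have shown that $\Phi_{\min(t,\tau)}$ is a supermartingale, so
$\E[\Phi_\tau]\le1$. By Markov's inequality, $\Phi_\tau\le1/\delta$ with
probability at least $1-\delta$. On this event $\tau=T+1$,
and~\eqref{eq:small} yields
\[
\cR(T)\le\frac{3L}{\theta}=63\sqrt2\,v\sqrt{KTL\ln N},
\]
which proves~\eqref{eq:new}.

To deduce~\eqref{eq:old}, use $g\ge2v\sqrt{\ln N}$ and
$\sqrt{x+y}\le\sqrt x+\sqrt y$ to bound the right side of~\eqref{eq:new} by
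\[
45g\sqrt{\frac{1+\lambda}{\lambda}\,dT\ln\frac{\lambda+T}{\lambda}}
+45g\Big(\frac1{\sqrt\lambda}+1\Big)\sqrt{T\ln\frac1\delta}.
\]
Since $1/p>19$, we have $45<2\sqrt2/p<22/p$. These two terms are therefore at
most the first and the third term of~\eqref{eq:old}, respectively.
\end{proof}

\section{Conclusion}

We proved the regret bound of SpectralTS from one inequality for a single round
and one stopped supermartingale. The algorithm is unchanged, and the bound is
somewhat smaller than the original one. The graph enters only through
Lemma~\ref{lem:det}. The same argument therefore applies to linear TS with any
$N$ feature vectors of norm at most one, once $2d\ln(1+T/\lambda)$ is replaced,
in both $L$ and $v$, by a deterministic bound on $\ln D_{T+1}$.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
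In \textit{Neural Information Processing Systems}, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille2017}
M.~Abeille and A.~Lazaric.
Linear Thompson sampling revisited.
\textit{Electronic Journal of Statistics}, 11(2):5165--5197, 2017.

\bibitem[Abeille et~al.(2025)]{abeille2025}
M.~Abeille, D.~Janz, and C.~Pike-Burke.
When and why randomised exploration works (in linear bandits).
In \textit{Algorithmic Learning Theory}, 2025. arXiv:2502.08870.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal.
Thompson sampling for contextual bandits with linear payoffs.
In \textit{International Conference on Machine Learning}, 2013.

\bibitem[de~la Pe\~na et~al.(2004)]{delapena2004}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated
logarithm laws.
\textit{Annals of Probability}, 32(3):1902--1933, 2004.

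\bibitem[Janz et~al.(2024)]{janz2024}
D.~Janz, A.~E. Litvak, and Cs.~Szepesv\'ari.
Ensemble sampling for linear bandits: small ensembles suffice.
In \textit{Neural Information Processing Systems}, 2024. arXiv:2311.08376.

\bibitem[Kirschner and Krause(2018)]{kirschner2018}
J.~Kirschner and A.~Krause.
Information directed sampling and bandits with heteroscedastic noise.
In \textit{Conference on Learning Theory}, 2018. arXiv:1801.09667.

\bibitem[Koc\'ak et~al.(2014)]{kocak2014}
T.~Koc\'ak, M.~Valko, R.~Munos, and S.~Agrawal.
Spectral Thompson sampling.
In \textit{AAAI Conference on Artificial Intelligence}, 2014. arXiv:2604.13739.

\bibitem[Koc\'ak et~al.(2020)]{kocak2020}
T.~Koc\'ak, R.~Munos, B.~Kveton, S.~Agrawal, and M.~Valko.
Spectral bandits.
\textit{Journal of Machine Learning Research}, 21, 2020. arXiv:2604.25272.

\bibitem[Perneczky et~al.(2026)]{perneczky2026}
T.~Perneczky, M.~Abeille, and D.~Janz.
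Variance-sensitive Thompson sampling for generalised linear bandits, revisited.
arXiv:2606.00431, 2026.

\bibitem[Russo and Van~Roy(2016)]{russo2016}
D.~Russo and B.~Van~Roy.
An information-theoretic analysis of Thompson sampling.
\textit{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Thompson(1933)]{thompson1933}
W.~R. Thompson.
On the likelihood that one unknown probability exceeds another in view of the
evidence of two samples.
\textit{Biometrika}, 25:285--294, 1933.

\bibitem[Valko et~al.(2014)]{valko2014}
M.~Valko, R.~Munos, B.~Kveton, and T.~Koc\'ak.
Spectral bandits for smooth graph functions.
In \textit{International Conference on Machine Learning}, 2014. arXiv:2604.18420.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
\textit{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
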